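\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\begin{frontmatter}
\title{Inferring ancestral states under an unknown substitution model: how far from a clock must the tree be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a character evolves by a process of its own, its ancestral state must be inferred without knowing that process. Leaves at different distances from the root (depths) can make this possible. How many different depths are needed? For an unknown time-reversible model on $r$ states, we show that the state distributions at any $r$ distinct depths determine the ancestral state, and that no set of $r-1$ positive depths does so for all such models. This leads to an estimator for well-spread trees of bounded height, based on polynomial regression of the leaf states on their depths. Its error is controlled by a higher-order variance $V_r$ of the depths. For growing star trees, with $n$ leaves and depths bounded away from zero and infinity, consistent estimation under every time-reversible model is possible if and only if $nV_r\to\infty$. If the equilibrium frequencies are known, then $r-1$ depths suffice, and this is best possible when two of the frequencies are equal. If the whole time-reversible model is known, a weighted majority rule is consistent on well-spread trees of bounded height without any knowledge of the depths.
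\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider a two-state Markov process with unknown rates, and suppose we are told its distribution at one positive time. This does not reveal where the process began, since an excess of one state may be a memory of the start or may just reflect the equilibrium. The distribution at a second time settles the matter: the initial state is the one whose probability has gone down.

Gascuel and Steel \cite{gs} used this effect to estimate the state at the root of a phylogenetic tree. Call the distance from the root to a leaf its \emph{depth}. Their rule selects the state whose leaves are shallowest relative to the other leaves. It uses no model parameters, which suits site-specific models, where these parameters cannot be borrowed from other sites. They proved it consistent on `well-spread' trees of bounded height under two main assumptions. The depths must have a variance bounded away from zero, so that the tree is not clock-like. Also, the model must be \emph{monotone}, meaning that $p_{ij}(t)$ increases with $t$ whenever $i\ne j$. Standard models such as K2P and HKY are not monotone in general.

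This suggests a question. If all we know is that the model is general time-reversible (GTR), how far must the tree depart from a clock for the ancestral state to be recoverable?

Later work has mostly taken the model as given. For a known model and known nested trees of bounded height, Fan and Roch \cite{fr} characterized consistency by a `big bang' condition (see also \cite{hd}). Ho and Susko \cite{hs} studied star trees with unknown branch lengths under the F81 model, and found that maximum likelihood can be inconsistent. Gascuel and Steel \cite{gs2} showed that the root state and the rates of change are generally hard to estimate together. Outside phylogenetics, the closest result we know is Theorem 4 of Wang et al.\ \cite{wang}. It recovers an $r$-dimensional linear differential equation and its initial condition from $r+1$ equally spaced observations, provided the eigenvalues are real and distinct and the trajectory spans the space.

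We shall see that, for GTR models on $r$ states, the critical number of depths is exactly $r$: four for nucleotides and twenty for amino acids. The depths may be spaced in any way, and no condition on the eigenvalues is needed. A classical count of the zeros of exponential sums shows that $r+1$ depths suffice; the step down to $r$ uses the orthogonality of the eigenvectors. We also identify the quantity that replaces the variance of the depths, and show that on star trees it determines the best achievable error up to constants in the exponent.

There are three cases to consider. In the first two the model is unknown, and the depths are either varied enough (Case I) or not (Case II). In Case III the model is known but the depths are not.

\subsection{Preliminaries}

Let $\cS$ be a set of $r\ge2$ states. A rate matrix $Q$ on $\cS$ is \emph{GTR} if $\pi_iQ_{ij}=\pi_jQ_{ji}$ for all $i,j$, for some strictly positive probability vector $\pi$. We do not require irreducibility, although our GTR counterexamples have all their rates positive. Write $p_{ij}(t)$ for the entries of $e^{tQ}$. There are functions $\phi_0\equiv1,\phi_1,\dots,\phi_{r-1}$ on $\cS$, orthonormal for $\langle f,g\rangle_\pi=\sum_s\pi_sf(s)g(s)$, with $Q\phi_k=-\lambda_k\phi_k$ and $\lambda_k\ge\lambda_0=0$ (see \cite{af}, Chapter 3). Since they form an orthonormal basis,
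\begin{equation}\label{complete}
\sum_{k=0}^{r-1}\phi_k(i)\phi_k(j)=\begin{cases}1/\pi_i,&\text{if } i=j;\\0,&\text{if } i\ne j.\end{cases}
\end{equation}
Primes denote the same objects for a second matrix $Q'$.

A single character evolves under $Q$, from a fixed root state, on a rooted tree $T$ with $n\ge 2$ leaves. Leaf $x$ has state $Z_x$ and depth $l_x$, and $l_{xy}$ is the length shared by the paths from the root to $x$ and to $y$. As in \cite{gs}, $T$ is \emph{$1-\beta$ spread} if the average of $\min\{l_{xy},1\}$ over pairs of distinct leaves is at most $\beta$. A tree is well spread if $\beta$ is small, and for a star tree we may take $\beta=0$.

In Cases I and II the depths are known. An unknown site rate needs no separate treatment, as it can be absorbed into $Q$. We handle two settings together, each with its own integer $d$ and index set $I$ of size $d$:
\begin{itemize}
\item {\bf $\pi$ not known:} $Q$ is any GTR matrix. Put $d=r$ and $I=\{0,\dots,r-1\}$.
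\item {\bf $\pi$ known:} $Q$ is any matrix that is reversible with respect to a given $\pi$. Put $d=r-1$ and $I=\{1,\dots,r-1\}$.
\end{itemize}
In either setting, for $M\ge1$, let $\cG_M$ be the set of permitted matrices that have $|Q_{ss}|\le M$ and $\pi_s\ge1/M$ for all $s$. This set is compact, and each permitted matrix lies in $\cG_M$ for all large $M$.

We measure the departure from a clock by
$$V_d=V_d(T):=\min\Big\{\frac1n\sum_xg(l_x)^2:\ g\text{ a monic polynomial of degree }d-1\Big\}.$$
Thus $V_1=1$, and $V_2$ is the variance of the depths. In general, $V_d>0$ precisely when there are at least $d$ distinct depths.

The following is a weighted form of the variance bounds in \cite{gs} (Lemma 3.2) and \cite{fr}.

\begin{lemma}\label{varlem}
Suppose that $T$ is $1-\beta$ spread, and that $|Q_{ss}|\le M$ for all $s$, where $M\ge1$. For any $f:\cS\to[0,1]$ and real numbers $a_x$,
$${\rm Var}\Big[\sum_xa_xf(Z_x)\Big]\le\frac14\sum_xa_x^2+M\beta n^2\max_xa_x^2.$$
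\end{lemma}
\begin{proof}
Let $i$ be the root state, and let $Z$ be the state at the last common ancestor of two leaves $x\neq y$. By conditional independence, ${\rm Cov}[f(Z_x),f(Z_y)]={\rm Cov}[f_1(Z),f_2(Z)]$ for some $f_1,f_2:\cS\to[0,1]$. Each $f_k(Z)$ has variance at most
$$\EE[(f_k(Z)-f_k(i))^2]\le\PP(Z\ne i)\le M\min\{l_{xy},1\},$$
so the same bound holds for the absolute value of the covariance. Now sum over pairs, and use ${\rm Var}[f(Z_x)]\le\frac14$.
\end{proof}

\section{Case I: An unknown model and sufficiently varied depths}

\subsection{Identifying the ancestral state from exact frequencies}

Zeros of functions are counted with multiplicity unless we say otherwise, and the zero function has infinitely many. We need two facts about exponential sums. The first is classical (\cite{ps}, Part V), and both are proved in the Appendix.

\begin{lemma}\label{explem}
\mbox{}
\begin{itemize}
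\item[(i)] A real linear combination of $N$ real exponentials $e^{-\mu t}$ either vanishes identically or has at most $N-1$ real zeros.
\item[(ii)] Let $f(t)=ce^{-\Lambda t}+\sum_{k=1}^db_ke^{-\mu_kt}$, where $d\ge1$ and $\mu_k<\Lambda$ for all $k$. If $f$ has at least $d$ zeros in $[0,\infty)$, then $f(0)=\gamma c$ for some $\gamma\in[0,1]$.
\end{itemize}
\end{lemma}

The next theorem is the basis of this section. It says that two reversible processes with different starting states cannot agree too often.

\begin{theorem}\label{key}
Let $Q$ and $Q'$ be GTR matrices (with $\pi=\pi'$ in the setting where $\pi$ is known), and let $i\ne j$. For $h:\cS\to\RR$, put
$$u_h(t)=\sum_{s\in\cS}\big(p_{is}(t)-p'_{js}(t)\big)h(s).$$
Then, for some $h$, the function $u_h$ has fewer than $d$ zeros in $[0,\infty)$.
\end{theorem}
\begin{proof}
Suppose that every $u_h$ has at least $d$ zeros in $[0,\infty)$. Expanding in eigenvectors gives, for $m\in I$ and $k\in I$ respectively,
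\begin{align}
u_{\phi'_m}(t)&=\sum_{k\in I}\phi_k(i)\langle\phi_k,\phi'_m\rangle_\pi\,e^{-\lambda_kt}-\phi'_m(j)e^{-\lambda'_mt},\label{one}\\
u_{\phi_k}(t)&=\phi_k(i)e^{-\lambda_kt}-\sum_{m\in I}\phi'_m(j)\langle\phi'_m,\phi_k\rangle_{\pi'}\,e^{-\lambda'_mt}.\label{two}
\end{align}
(When $\pi$ is known, the omitted terms of index $0$ vanish by orthogonality.)

Let $\Lambda$ be the largest of the numbers $\lambda_k,\lambda'_k$ for $k\in I$. Interchanging $(Q,i)$ and $(Q',j)$ only changes the sign of $u_h$, so we may assume that $J=\{m\in I:\lambda'_m=\Lambda\}$ is non-empty. Put
$$v(s)=\pi'_s\sum_{m\in J}\phi'_m(j)\phi'_m(s).$$
By Eqn.~(\ref{complete}) for $Q'$, we have $v(j)\le1$.

We first show that $v(i)\ge0$. Let $m\in J$. If $\Lambda=\lambda_k$ for some $k\in I$, then (\ref{one}) involves at most $d$ exponentials. It therefore vanishes identically, and $t=0$ gives $\phi'_m(i)=\phi'_m(j)$. Otherwise, Lemma~\ref{explem}(ii) gives $\phi'_m(i)-\phi'_m(j)=-\gamma\phi'_m(j)$ with $\gamma\in[0,1]$. In both cases $\phi'_m(i)\phi'_m(j)\ge0$, and so $v(i)\ge0$.

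Next, for $0\le k\le r-1$, let
$$\Delta_k=\phi_k(i)-\phi_k(j)=u_{\phi_k}(0)\quad\text{and}\quad c_k=-\sum_sv(s)\phi_k(s).$$
We claim that
\begin{equation}\label{claim}
\Delta_k^2\le\Delta_kc_k.
\end{equation}
This holds for $k=0$, as $\Delta_0=0$, so let $k\ge1$. If $\lambda_k=\Lambda$, then (\ref{two}) involves at most $d$ exponentials, and so $\Delta_k=0$. If $\lambda_k<\Lambda$, then $c_k$ is the coefficient of $e^{-\Lambda t}$ in (\ref{two}), and there are at most $d$ other terms. Lemma~\ref{explem}(ii) then gives $\Delta_k=\gamma c_k$ with $\gamma\in[0,1]$, which implies (\ref{claim}).

Finally, sum (\ref{claim}) over $k$, and evaluate both sides using Eqn.~(\ref{complete}):
$$\frac1{\pi_i}+\frac1{\pi_j}=\sum_k\Delta_k^2\le\sum_k\Delta_kc_k=\frac{v(j)}{\pi_j}-\frac{v(i)}{\pi_i}\le\frac1{\pi_j}.$$
This is a contradiction.
\end{proof}

\begin{corollary}\label{ident}
Let $Q$ and $Q'$ be GTR matrices on $r$ states. Suppose that $p_{is}(t)=p'_{js}(t)$ for all $s$ at $r$ distinct positive times, or at $r-1$ such times if $\pi=\pi'$. Then $i=j$, and the equality holds for all $t$. In particular, if both matrices are irreducible, they have the same equilibrium frequencies.
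\end{corollary}
\begin{proof}
Every $u_h$ vanishes at the $d$ given times, so $i=j$ by Theorem~\ref{key}. Each function (\ref{two}) then has a further zero at $t=0$. It involves at most $d+1$ exponentials, so it vanishes identically, as does $u_{\phi_0}$. Since the $\phi_k$ form a basis, the two distributions agree for all $t$. For the last claim, let $t\to\infty$.
\end{proof}

\subsection{Regressing the leaf states on their depths}

In practice each leaf may have a depth of its own, so that no frequency can be observed at any one depth. We therefore pool the leaves by regression.

Suppose that $T$ has at least $d$ distinct depths, all in $[0,l]$. For real data $Y=(Y_x)$, let $RY$ be the polynomial of degree at most $d-1$ that gives the least squares fit to the points $(l_x,Y_x)$. For a function $f$, let $Rf$ be the fit to the data $f(l_x)$. Let $\|\cdot\|$ be the supremum norm on $[0,l]$, and let $Y^s_x$ be $1$ if $Z_x=s$ and $0$ otherwise. The procedure is as follows:
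\begin{itemize}
\item {\bf Regression rule:} Find a pair $(Q,i)\in\cG_M\times\cS$ that minimizes $\max_s\|RY^s-Rp_{is}\|$, and select $i$ as the ancestral state.
\end{itemize}
The minimum exists by compactness, and the tree topology is not used. For comparison, the statistic that \cite{gs} assigns to state $s$ has the sign of the slope in a \emph{linear} regression of $Y^s$ on depth.

The next lemma shows that the fitted polynomials separate the root states by an amount that does not depend on how the depths are placed.

\begin{lemma}\label{seplem}
There is a constant $\delta=\delta(r,M,l)>0$ such that, for every tree with at least $d$ distinct depths, all in $[0,l]$, all $Q,Q'\in\cG_M$ and all $i\ne j$,
$$\max_s\|Rp_{is}-Rp'_{js}\|\ge\delta.$$
\end{lemma}
\begin{proof}
We first recall why, for continuous $f$, the residual $e=f-Rf$ has at least $d$ distinct zeros in $[0,l]$. If it has fewer, let $g(t)=\prod(t-z)$, where $z$ runs over the points of $(0,l)$ at which $e$ changes sign. Then $g$ has degree less than $d$, so $\sum_xe(l_x)g(l_x)=0$. However, $eg$ does not change sign on $[0,l]$, and it vanishes only where $e$ does. Hence $e$ vanishes at every depth, which gives $d$ distinct zeros after all.

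Now suppose that the lemma fails. Then there are trees $T_\nu$, with regression operators $R_\nu$, and matrices $Q_\nu,Q'_\nu$, for which the left-hand side tends to $0$. Passing to a subsequence, we may assume that $i\neq j$ are fixed, and that the matrices and their equilibrium frequencies converge. The limits $Q,Q'$ satisfy the hypotheses of Theorem~\ref{key}.

Fix any $h$, and let $u_{h,\nu}$ be the function $u_h$ for $Q_\nu,Q'_\nu$. The polynomials $R_\nu u_{h,\nu}$ have bounded degree and tend to $0$ on $[0,l]$, so their coefficients tend to $0$. Thus the entire functions $u_{h,\nu}-R_\nu u_{h,\nu}$ converge to $u_h$ uniformly on compact subsets of $\mathbb C$. Each has at least $d$ zeros in $[0,l]$, and so, by Hurwitz's theorem, does $u_h$. As $h$ was arbitrary, this contradicts Theorem~\ref{key}.
\end{proof}

\begin{theorem}\label{upper}
There are constants $C,c>0$, depending only on $r$, $M$ and $l$, for which the following holds. Let $Q\in\cG_M$, and let $T$ have all its depths in $[0,l]$, with $V_d>0$. Whatever the root state, the probability that the regression rule is wrong is at most:
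\begin{itemize}
\item[(i)] $\displaystyle C\Big(\frac1{nV_d}+\frac\beta{V_d^2}\Big)$, if $T$ is $1-\beta$ spread;
\item[(ii)] $2r^2\exp(-cnV_d)$, if $T$ is a star tree.
\end{itemize}
\end{theorem}
\begin{proof}
Let $i$ be the root state, and put $\xi^s_x=Y^s_x-p_{is}(l_x)$. If $\|R\xi^s\|<\delta/2$ for all $s$, then the true pair $(Q,i)$ has misfit less than $\delta/2$. By Lemma~\ref{seplem}, any pair with another root state then has misfit greater than $\delta/2$, so the rule is correct.

Let $g_1,\dots,g_d$ be the monic polynomials, of degrees $0,\dots,d-1$, that are orthogonal with respect to the empirical distribution of the depths. Recall that $g_k$ attains the minimum defining $V_k$, and that its roots are simple and lie between the smallest and largest depths (\cite{sz}, Chapter 3). With $L=\max\{l,1\}$, it follows that $\|g_k\|\le L^d$. Using $tg_k(t)$ in the definition of $V_{k+1}$ gives $V_{k+1}\le L^2V_k$, and hence
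\begin{equation}\label{vk}
V_k\ge L^{-2d}V_d\quad\text{for }1\le k\le d.
\end{equation}
Now
$$R\xi^s=\sum_{k=1}^dW_{sk}\,g_k,\quad\text{where}\quad W_{sk}=\sum_xa_{kx}\xi^s_x\ \text{ and }\ a_{kx}=\frac{g_k(l_x)}{nV_k}.$$
So an error requires $|W_{sk}|\ge\epsilon:=\delta/(2dL^d)$ for one of at most $r^2$ pairs $(s,k)$. We have $\EE[W_{sk}]=0$ and $\sum_xa_{kx}^2=1/(nV_k)$, and Lemma~\ref{varlem} gives
$${\rm Var}[W_{sk}]\le\frac1{4nV_k}+\frac{ML^{2d}\beta}{V_k^2}.$$
Part (i) follows from Chebyshev's inequality and (\ref{vk}). On a star tree the leaves are independent, so Hoeffding's inequality gives $\PP(|W_{sk}|\ge\epsilon)\le2\exp(-2\epsilon^2nV_k)$. With (\ref{vk}), this proves Part (ii).
\end{proof}

In particular, if $V_r$ stays bounded away from zero, the error tends to zero as $n\to\infty$ and $\beta\to0$, uniformly over $\cG_M$. Thus monotonicity can be dispensed with if the condition on $V_2$ in \cite{gs} is imposed on $V_r$ instead.

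\section{Case II: An unknown model and too little variation in depth}

We now show that neither the number $d$ nor the quantity $V_d$ can be improved. Throughout this section we fix $0<a<l$ and two states $i\ne j$. \emph{In the setting where $\pi$ is known, we assume that $\pi_i=\pi_j$.} This covers, for example, nucleotide frequencies specified by a GC content.

Given $Q$, let $Q^*$ be the GTR matrix obtained by exchanging the names of $i$ and $j$. The distribution at time $t$ under $Q^*$, starting from $j$, is the distribution under $Q$, starting from $i$, with its $i$th and $j$th entries swapped. The two therefore coincide exactly when
$$D(t):=p_{ii}(t)-p_{ij}(t)$$
is zero. The `conservative' models of \cite{gs} are those in which such differences are always positive. We need the opposite extreme, in which $D$ has many zeros, at times of our choosing. The proof of the following result is in the Appendix.

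\begin{proposition}\label{cross}
There is a compact set $\cC$ of GTR matrices, all with positive off-diagonal entries, such that for any $d-1$ distinct times in $[a,l]$ some $Q\in\cC$ has $D(t)=0$ at all of these times. When $\pi$ is known, every member of $\cC$ has equilibrium distribution $\pi$.
\end{proposition}

By compactness, there is an $M_0$ such that $Q$ and $Q^*$ lie in $\cG_{M_0}$ for all $Q\in\cC$.

\begin{theorem}\label{lower}
There is a constant $C'$, depending only on $r,a,l$ (and on $\pi$, if it is known), for which the following holds. For every star tree $T$ with depths in $[a,l]$ there is a matrix $Q\in\cC$ such that:
\begin{itemize}
\item[(i)] if $T$ has fewer than $d$ distinct depths, the leaf states have the same joint distribution under $Q$ with root state $i$ as under $Q^*$ with root state $j$;
\item[(ii)] every estimation method has error probability at least $\frac14\exp(-C'nV_d)$ in one of these two situations.
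\end{itemize}
\end{theorem}
\begin{proof}
The minimum defining $V_d$ is attained by a polynomial $g$ with $d-1$ distinct roots in $[a,l]$. Indeed, if there are at least $d$ distinct depths, we take $g=g_d$; otherwise, we include all the depths among the roots. Choose $Q\in\cC$ so that $D$ vanishes at the roots of $g$. Part (i) follows, since the leaves are independent.

For Part (ii), the remainder formula for polynomial interpolation gives $|D(t)|\le C_1|g(t)|$ on $[a,l]$, where $C_1$ bounds $|D^{(d-1)}|$ over $\cC\times[a,l]$. On this compact set, $p_{ii}(t)$ and $p_{ij}(t)$ are at least some $\kappa>0$. So the Kullback--Leibler divergence between the two joint distributions is
\begin{equation}\label{kl}
{\rm KL}_T(Q)=\sum_xD(l_x)\log\frac{p_{ii}(l_x)}{p_{ij}(l_x)}\le\frac1\kappa\sum_xD(l_x)^2\le C'nV_d,
\end{equation}
with $C'=C_1^2/\kappa$. By the Bretagnolle--Huber inequality (see \cite{tsy}, Chapter 2), the two error probabilities of any test between two distributions with divergence ${\rm KL}$ sum to at least $\frac12e^{-{\rm KL}}$.
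\end{proof}

Let $E_M(T)$ be the smallest worst-case error probability that a method can achieve, over all $Q\in\cG_M$ and all root states. For $M\ge M_0$ and star trees with depths in $[a,l]$, Theorems~\ref{upper} and~\ref{lower} give
\begin{equation}\label{minimax}
\tfrac14\exp(-C'nV_d)\le E_M(T)\le2r^2\exp(-cnV_d).
\end{equation}
So $nV_d$ acts as the effective number of taxa. We also obtain an exact criterion that involves no bound on the model parameters.

\begin{corollary}\label{iff}
Let $l_1,l_2,\ldots\in[a,l]$, and let $T_n$ be the star tree with depths $l_1,\dots,l_n$. There is a method whose error probability on $T_n$ tends to zero, for every GTR model on $r$ states and every root state, if and only if $nV_r(T_n)\to\infty$.
\end{corollary}
\begin{proof}
Suppose that $nV_r(T_n)\to\infty$, and write $c(M)$ for the constant in Theorem~\ref{upper}(ii). Use the regression rule with $M=M_n$, where $M_n\to\infty$ so slowly that $c(M_n)\,nV_r(T_n)\to\infty$. Each GTR matrix eventually lies in $\cG_{M_n}$, so the error tends to zero.

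Otherwise, the non-decreasing sequence $nV_r(T_n)$ is bounded by some $B$. Let $Q_n\in\cC$ be the matrix chosen for $T_n$ in Theorem~\ref{lower}, and let $Q\in\cC$ be the limit of a subsequence. The terms in (\ref{kl}) are non-negative, so ${\rm KL}_{T_m}(Q_n)\le C'B$ whenever $m\le n$. By continuity, ${\rm KL}_{T_m}(Q)\le C'B$ for every $m$. Hence, on every $T_m$, the error probabilities under the fixed pairs $(Q,i)$ and $(Q^*,j)$ sum to at least $\frac12e^{-C'B}$.
\end{proof}

\section{Case III: A known model and unknown depths}

Suppose now that $Q$ is known, but that we see only the number of leaves in each state. Gascuel and Steel \cite{gs} showed that these counts suffice on well-spread trees of bounded height if the model is conservative or monotone, or if the tree is clock-like. Fan and Roch \cite{fr} cautioned that, without a clock, the expected counts might not determine the root state, and they used the branch lengths to equalize the depths. For GTR models this difficulty does not arise. Let
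$$w_j(s)=\sum_{k=1}^{r-1}{\rm sgn}(\phi_k(j))\,\phi_k(s),\quad\text{where }{\rm sgn}(0)=0.$$
\begin{itemize}
\item {\bf Weighted majority rule:} Select a state $j$ that maximizes the score $S_j=\frac1n\sum_xw_j(Z_x)$.
\end{itemize}

\begin{theorem}\label{major}
For any GTR matrix $Q$, and any $1-\beta$ spread tree with depths in $[0,l]$, the weighted majority rule is wrong with probability at most $C(\frac1n+\beta)$, where $C$ depends only on $Q$ and $l$.
\end{theorem}
\begin{proof}
Let $i$ be the root state and let $j\ne i$. Since $\EE[\phi_k(Z_x)]=e^{-\lambda_kl_x}\phi_k(i)$,
$$\EE[S_i-S_j]=\frac1n\sum_x\sum_{k=1}^{r-1}e^{-\lambda_kl_x}\big(|\phi_k(i)|-{\rm sgn}(\phi_k(j))\phi_k(i)\big),$$
and every term is non-negative. Let $N=\{k:\phi_k(i)\phi_k(j)<0\}$. By Eqn.~(\ref{complete}), we have $\sum_{k\ge1}\phi_k(i)\phi_k(j)=-1$ and $|\phi_k(j)|\le\pi_j^{-1/2}$. Hence $\sum_{k\in N}|\phi_k(i)|\ge\sqrt{\pi_j}$, and so
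$$\EE[S_i-S_j]\ge2\sqrt{\pi_j}\,\exp(-l\max_k\lambda_k).$$
Lemma~\ref{varlem}, applied to an affine rescaling of $w_i-w_j$, bounds ${\rm Var}[S_i-S_j]$ by a constant times $\frac1n+\beta$. Now apply Chebyshev's inequality and sum over $j$.
\end{proof}

This rule uses only the eigenvectors of $Q$. For the HKY model, these can be taken to be the normalized mean-zero contrasts of purines with pyrimidines, of A with G, and of C with T. They depend on $\pi$ alone, so neither the site rate nor the transition--transversion ratio is needed.

\section{Discussion}

We have seen that knowledge of the model can be traded against variation in the depths. With a known GTR model, the depths are not needed at all. With only the equilibrium frequencies, $r-1$ distinct depths suffice. With no knowledge beyond reversibility, the number required is exactly $r$.

The cost of not knowing the model can be high. If $n\ge r$ depths are evenly spaced across an interval of width $w$ in $[a,l]$, then $V_r$ has order $w^{2(r-1)}$, by scaling. By (\ref{minimax}), a star tree then needs on the order of $w^{-2(r-1)}$ taxa to reach a given small worst-case error. This is $w^{-2}$ for binary characters, $w^{-6}$ for nucleotides and $w^{-38}$ for amino acids. On nearly clock-like star trees, therefore, an assumption such as monotonicity does real work.

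Reversibility cannot simply be dropped. For the three-state process that moves $0\to1\to2\to0$ at unit rate,
$$p_{00}(t)-p_{01}(t)=e^{-3t/2}\Big(\cos\tfrac{\sqrt3\,t}2-\tfrac1{\sqrt3}\sin\tfrac{\sqrt3\,t}2\Big).$$
Exchanging the names of $0$ and $1$ thus gives two processes with different initial states whose distributions agree at infinitely many times.

Our results have some limitations. The lower bounds are for star trees. On other trees, correlations between related leaves carry information about the model, and fewer depths may be enough. The lower bounds are also worst-case statements, proved using models with one fast exchange. When $\pi$ is known and its entries are all distinct, we have not shown that $r-1$ depths are necessary. Finally, the constant $\delta$ comes from a compactness argument, and an explicit value would help in judging the regression rule on data.

\section{Appendix: Proof of Lemma~\ref{explem} and Proposition~\ref{cross}}

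{\bf Proof of Lemma~\ref{explem}.} Part (i) follows by induction on $N$: divide by one of the exponentials, differentiate, and apply Rolle's theorem.

For Part (ii), let $F(t)=e^{\Lambda t}f(t)$, so that $F(t)\to c$ as $t\to-\infty$. If $F$ is constant, then it is zero, and $f(0)=c=0$. Otherwise, $F'$ has at most $d-1$ real zeros, by Part (i). Let $t_1$ be the least zero of $F$ in $[0,\infty)$. By Rolle's theorem, $F'$ has at least $d-1$ zeros in $[t_1,\infty)$, so it has none in $(-\infty,t_1)$. Thus $F$ moves monotonically from $c$ to $0$ on $(-\infty,t_1]$, and $f(0)=F(0)$ lies between these values. \hfill$\Box$

\bigskip
{\bf Proof of Proposition~\ref{cross}.} We start from a model that is symmetric in $i$ and $j$, for which $D(t)=e^{-Kt}$ with $K$ large. We then rotate its eigenvectors slightly, so as to cancel this term at the given times. If $\pi$ is not known, let $\pi$ below be the uniform distribution. Thus $\pi_i=\pi_j$ in both settings. Put $I'=I\setminus\{r-1\}$, a set of size $d-1$.

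\medskip
\emph{The symmetric model.} In $\RR^\cS$, with the usual inner product and unit vectors ${\bf e}_s$, let $\psi_0=(\sqrt{\pi_s})_s$ and $\psi_{r-1}=({\bf e}_i-{\bf e}_j)/\sqrt2$. These are orthonormal. If $r\ge3$, then ${\bf e}_i$ is not in their span. We can therefore complete them to an orthonormal basis $\psi_0,\dots,\psi_{r-1}$ in which
$$z_k:=\psi_k(i)=\psi_k(j)\ne0\quad\text{for }0\le k\le r-2.$$
Let $A=-\sum_k\lambda_k\psi_k\psi_k^{\top}$, where $\lambda_0=0$ and $\lambda_{r-1}=K$. If $\lambda_k=1$ for all $k\ge1$, the off-diagonal entries of $A$ are $\sqrt{\pi_s\pi_{s'}}>0$. Fix distinct positive values $\lambda_1,\dots,\lambda_{r-2}<2$ so close to $1$ that, for $K=1$, these entries are still at least some $2\eta>0$. Increasing $K$ increases $A_{ij}=A_{ji}$ and changes no other off-diagonal entry. So the bound $2\eta$ holds for every $K\ge2$, and $A$ then has operator norm $K$.

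\medskip
\emph{The rotation.} For small $\epsilon\in\RR^{I'}$, let
$$O_\epsilon=\exp\Big(\sum_{k\in I'}\epsilon_k\big(\psi_{r-1}\psi_k^{\top}-\psi_k\psi_{r-1}^{\top}\big)\Big),$$
an orthogonal matrix within distance $|\epsilon|$ of the identity in operator norm. Put
$$\psi^\epsilon_k=O_\epsilon\psi_k,\qquad A^\epsilon=O_\epsilon AO_\epsilon^{\top},\qquad Q^\epsilon_{ss'}=A^\epsilon_{ss'}\,\frac{\psi^\epsilon_0(s')}{\psi^\epsilon_0(s)}.$$
The entries of $A^\epsilon$ differ from those of $A$ by at most $2K|\epsilon|$. Suppose that
\begin{equation}\label{small}
2K|\epsilon|\le\eta\quad\text{and}\quad|\epsilon|<\min_s\sqrt{\pi_s}.
\end{equation}
Then $\psi_0^\epsilon$ is positive, and so are the off-diagonal entries of $Q^\epsilon$. The rows of $Q^\epsilon$ sum to zero, because $A^\epsilon\psi_0^\epsilon=0$. Since $A^\epsilon$ is symmetric, $Q^\epsilon$ is a GTR matrix with equilibrium frequencies $\psi^\epsilon_0(s)^2$. When $\pi$ is known, we have $0\notin I'$, so $\psi_0^\epsilon=\psi_0$ and these frequencies are still $\pi$.

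For the matrix $Q^\epsilon$,
$$D(t)=\sum_{k=0}^{r-1}c_k(\epsilon)e^{-\lambda_kt},\quad\text{where}\quad c_k(\epsilon)=\psi^\epsilon_k(i)\Big(\psi^\epsilon_k(i)-\psi^\epsilon_k(j)\frac{\psi^\epsilon_0(j)}{\psi^\epsilon_0(i)}\Big).$$
These coefficients do not depend on $K$, and they sum to $D(0)=1$. When $\pi$ is known, $c_0(\epsilon)=0$, and we set $\epsilon_0=0$. For $k\le r-2$ we have $\psi^\epsilon_k=\psi_k+\epsilon_k\psi_{r-1}+O(|\epsilon|^2)$, and hence
$$c_k(\epsilon)=\sqrt2\,z_k\Big(\epsilon_k+\frac{z_k}{z_0}\epsilon_0\Big)+O(|\epsilon|^2).$$
The map $\epsilon\mapsto(c_k(\epsilon))_{k\in I'}$ thus fixes $0$, and its Jacobian there is triangular and invertible. By the inverse function theorem, there are constants $\rho,C_2>0$, independent of $K$, such that each $y\in\RR^{I'}$ with $|y|\le\rho$ is the image of some $\epsilon$ with $|\epsilon|\le C_2|y|$.

\medskip
\emph{Placing the zeros.} If $d=1$, no zeros are required, and we take $\cC=\{Q^0\}$. Otherwise, given distinct $t_1,\dots,t_{d-1}\in[a,l]$, consider the linear system
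$$\sum_{k\in I'}b_ke^{-\lambda_kt_m}=e^{-Kt_m}\qquad(1\le m\le d-1).$$
We obtain an equivalent system by equating the divided differences of the two sides at $t_1,\dots,t_m$, for each $m$. The matrix of the new system extends continuously to all of $[a,l]^{d-1}$, including coincident times. It is invertible everywhere, since a non-zero kernel vector would give a non-zero combination of $d-1$ exponentials with $d-1$ zeros, contrary to Lemma~\ref{explem}(i). Its inverse is therefore bounded. By the mean value theorem, the divided differences of $e^{-Kt}$ are at most $K^re^{-Ka}$ in absolute value. So the system has a solution with $|b|\le C_3K^re^{-Ka}$, where $C_3$ depends neither on $K$ nor on the times.

Let $B=\sum_kb_k$ and $y=-b/(1-B)$. Fix $K$ so large that, for all choices of the times, $|B|\le\frac12$ and $|y|\le\rho$, and so large that (\ref{small}) holds whenever
$$|\epsilon|\le\epsilon^*:=2C_2C_3K^re^{-Ka}.$$
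Then some $\epsilon$ with $|\epsilon|\le\epsilon^*$ has $c_k(\epsilon)=y_k$ for all $k\in I'$. Since the coefficients sum to $1$, we also have $c_{r-1}(\epsilon)=1/(1-B)$. Thus
$$D(t)=\frac1{1-B}\Big(e^{-Kt}-\sum_{k\in I'}b_ke^{-\lambda_kt}\Big),$$
which vanishes at $t_1,\dots,t_{d-1}$. The compact set $\cC=\{Q^\epsilon:|\epsilon|\le\epsilon^*\}$ has the required properties. \hfill$\Box$

\end{document}
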